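# Optimal designs for ordinary least squares in regression models with autoregressive errors of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate optimal designs for ordinary least squares on an interval $[0,T]$ when the errors form a stationary continuous AR($p$) process. In the location model the optimal design has finite support below a critical length. Above this length it consists of a uniform part and two atomic boundary layers of fixed shape. For multi-parameter models with a smooth, nowhere vanishing regression vector $f(t/T)$, and for a class of criteria containing $D$- and $A$-optimality, we show that optimal designs exist for large $T$ and that each has a central density and two atomic layers. Their inverse covariance matrix is determined up to an error $o(1)$, and the optimal design of the location model attains the same expansion. For $p\le2$ each layer has at most two atoms. For $p\ge3$ and real autoregressive roots each layer has infinitely many atoms, whose weights and distances from the central part decrease with a limiting ratio depending only on $p$.

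Keywords and Phrases: linear regression; correlated observations; optimal design; continuous autoregressive model; obstacle problem; chattering

AMS Subject classification: Primary 62K05; Secondary 49J40

## 1 Introduction

Let observations be available from the model
$$y(t)=\theta^\top f(t/T)+\varepsilon(t),\qquad t\in[0,T],\tag{1.1}$$
where $\theta\in\mathbb R^m$ is unknown and $\varepsilon$ is a centered stationary process with covariance function $\rho$. Write $F(t)=f(t/T)$. A design is a probability measure $\xi$ on $[0,T]$ for which $M=M(\xi)=\int FF^\top d\xi$ is nonsingular. The least squares estimator (LSE) has the covariance matrix
$$D(\xi)=M^{-1}\iint\rho(s-t)F(s)F^\top(t)\,\xi(ds)\xi(dt)\;M^{-1},$$
and an optimal design minimizes a criterion $\Phi(D(\xi))$.

This problem is convex in the location model $f=1$ [see Boltze and Näther (1982), Näther (1985) and Zhigljavsky et al. (2010)]. There, AR(1) errors lead to a uniform density with atoms at the two end points. The same minimization governs high minima of Gaussian processes [see Adler et al. (2014) and Hashorva and Novikov (2026)]. With several parameters the problem is in general not convex. Dette et al. (2013) gave a necessary condition for optimality and found solutions when the regression functions are eigenfunctions of an associated integral operator.

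Dette et al. (2016a,b) avoided the difficulty by admitting signed weights, which reproduce the best linear unbiased estimator (BLUE) in one-parameter models. For AR(2) errors they found that the weights near the end points are unbounded and have opposite signs, because the continuous BLUE involves derivatives of $y$ [see also Dette et al. (2019)]. Such weights do not define a design in the usual sense. This leaves open what the optimal probability measure looks like for $p\ge2$.

We answer this question in the location model, and for large $T$ in every model with a smooth, nowhere vanishing $f$ and a regular criterion (assumptions (A1) and (A2) below). Section 2 relates optimal designs to an obstacle problem of order $2p$, and Section 3 treats the location model. In Section 4 we prove that every optimal design satisfies
$$D^{-1}(\xi)=\gamma\Big\{T\int_0^1ff^\top dx+c\,\big[f(0)f^\top(0)+f(1)f^\top(1)\big]\Big\}+o(1)\qquad(T\to\infty),\tag{1.2}$$
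where $\gamma$ and $c$ depend only on the error process. The first term reflects the classical asymptotic efficiency of the LSE [see Grenander (1954)]. The second term is attained by one design for all these models and criteria.

In Section 5 we show that for $p\ge3$ and real roots the optimal designs on long intervals contain two infinite sequences of atoms. These sequences are asymptotically geometric, and their ratio is the largest root $q_p\in(0,1)$ of
$$\sum_{k=1}^\infty q^k(1-q^k)^{2p-2}(1-2p\,q^k)=0.\tag{1.3}$$
Section 6 contains examples.

Geometric accumulation of contact points is known in optimal control as chattering. Robbins (1980) found it for a state constraint of order three, and his example is essentially our limit problem (5.2) with $p=3$ [for later work see Borisov et al. (2012) and Wang et al. (2024)]. Here we must show that the design problem forces chattering, and we must identify the ratio for every order without exact scale invariance. We use numbers of sign changes as Lyapunov functions, an idea taken from Mallet-Paret and Smith (1990). Lemma 2.2 is a compact support result of the type studied by Bernis (1984).

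## 2 Least squares estimators and an obstacle problem

Put $n=2p$, $\sigma=(-1)^{p+1}$ and $\partial=d/dt$. Let $\alpha(z)=\prod_{j=1}^p(z+\lambda_j)$ be a real polynomial with $\operatorname{Re}\lambda_j>0$. Up to a factor that does not affect the designs, the continuous AR($p$) process has the covariance function
$$\rho(t)=\frac1{2\pi}\int e^{ixt}|\alpha(ix)|^{-2}dx .$$
Equal $\lambda_j$ give the Matérn kernel with smoothness $p-1/2$. We have $\rho\in C^{n-2}(\mathbb R)$, the derivative $\rho^{(n-1)}$ has a single jump at $0$, and all these derivatives decay exponentially. Moreover,
$$\mathcal L\rho=\delta_0\ \text{ for }\ \mathcal L=\alpha(\partial)\alpha(-\partial),\qquad \alpha(\partial)\rho=0\ \text{ on }(0,\infty).\tag{2.1}$$
We set $\gamma=\mathcal L1=\alpha(0)^2$.

The norm $\|w\|_H=\|\alpha(\partial)w\|_{L^2(\mathbb R)}$ is equivalent to the Sobolev norm of $H^p(\mathbb R)$. For a finite vector measure $\eta$ let
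$$B(\eta)=\iint\rho(s-t)\,\eta(ds)\eta^\top(dt),\qquad\|\eta\|^2=\operatorname{tr}B(\eta)=\|\rho*\eta\|_H^2 .$$
Then $|\int\psi\,d\eta|\le\|\psi\|_H\|\eta\|$ and $\|\psi\,dt\|\le C\|\psi\|_{L^2}$. With $\eta_\xi=M^{-1}F\xi$ we have $D(\xi)=B(\eta_\xi)$.

We make the following assumptions.

**(A1)** The components of $f$ are linearly independent elements of $C^n[0,1]$, and the vector $f(x)$ is nonzero for every $x\in[0,1]$.

**(A2)** On the positive definite matrices, $\Phi$ is continuously differentiable and homogeneous of degree one, and its gradient $\nabla\Phi$ is positive definite.

They cover polynomial regression with an intercept and the criteria $(\det D)^{1/m}$ and $(\operatorname{tr}D^r)^{1/r}$, $r>0$. By Corollary 3.1 of Dette et al. (2013), if $\xi$ is optimal, then the function
$$u=T\,F^\top M^{-1}\,\nabla\Phi(D)\,\big(\rho*\eta_\xi-DF\big),\qquad D=D(\xi),\tag{2.2}$$
is nonnegative on $[0,T]$ and vanishes on the support of $\xi$.

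We will show that this function solves an obstacle problem
$$u\ge0,\qquad \mathcal Lu=\nu-G\,dt,\qquad u=0\ \text{ on }\operatorname{supp}\nu .\tag{2.3}$$
Here the equation holds in the interior of a compact interval $I$, the measure $\nu$ is finite and nonnegative, and $0<g_0\le G\le g_1$. A solution belongs to $C^{n-2}(I)$, and $u^{(n-1)}$ has bounded variation. We take $u^{(n-1)}$ right-continuous. In the next two lemmas $\alpha$ may be any real monic polynomial of degree $p$, including $z^p$.

**Lemma 2.1.** *If a solution of (2.3) and its first $p-1$ derivatives vanish at $t_1<t_2$, then $u=0$ on $[t_1,t_2]$. The set $Z$ of non-isolated zeros of $u$ is empty or an interval $[a,b]$ with $a\le b$. In the first case $\nu$ has finite support. In the second case $\nu=G\,dt$ on $(a,b)$, and the support points outside $[a,b]$ can accumulate only at $a$ and $b$.*

*Proof.* Integration by parts gives $\int_{t_1}^{t_2}(\alpha(\partial)u)^2=-\int_{t_1}^{t_2}Gu$, which proves the first claim. By Rolle's theorem, all derivatives of order at most $n-2$ vanish on $Z$. Since $n-2\ge p-1$, the other claims follow. ∎

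**Lemma 2.2.** *There is $\delta>0$, depending only on $\alpha,g_0,g_1$ and the length of $I$, such that every solution of (2.3) with $\|u\|_{H^p(I)}\le\delta$ vanishes near the midpoint of $I$.*

*Proof.* For a subinterval $J$ put $E(J)=\int_J\{(\alpha(\partial)u)^2+2Gu\}$. Suppose that $E(J)>0$ and let $h=E(J)^{1/(2p+1)}$. Remove a strip of length $h$ from each end of $J$ and call the rest $J'$. Choose $0\le\chi\le1$ with $\chi=1$ near the ends of $J$, $\chi=0$ on $J'$, and $|\chi^{(j)}|\le Ch^{-j}$.

The function $\psi=(\chi-1)u$ vanishes on the support of $\nu$. Therefore the energy of $\chi u$ on $J$ equals $E(J)+\int_J(\alpha(\partial)\psi)^2$, which is at least $E(J)$. On each strip $S$, for small $h$ and $j<p$, the scaled Sobolev inequality gives
$$h^j\sup_S|u^{(j)}|\le C\Big(h^{-1}\!\int_Su+h^{p-1/2}\|\alpha(\partial)u\|_{L^2(S)}\Big)\le C'h^{p-1/2}E(S)^{1/2}.$$
By the Leibniz rule, the energy of $\chi u$ is thus at most $C(E(J)-E(J'))$. Hence $E(J')\le\vartheta E(J)$ with a fixed $\vartheta<1$.

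Iterate this step, starting from $I$. The energies tend to zero, while the total length removed is at most $CE(I)^{1/(2p+1)}$. ∎

## 3 The location model

Let $f=1$. The spectral density is positive, so $D(\xi)$ is strictly convex and has a unique minimizer $\xi_T^\circ$, which is symmetric about $T/2$. Put $\nu_T=\xi_T^\circ/D(\xi_T^\circ)$ and $v_T=\rho*\nu_T$. By convexity, $\nu_T$ is the only nonnegative measure on $[0,T]$ with
$$v_T\ge1\ \text{ on }[0,T],\qquad v_T=1\ \text{ on }\operatorname{supp}\nu_T.\tag{3.1}$$
Thus $u=v_T-1$ solves (2.3) with $G=\gamma$.

Let $\chi_T$ be smooth, equal to $1$ on $[0,T]$ and supported in $[-1,T+1]$, with derivatives bounded uniformly in $T$. For $w=v_T-\chi_T$ we have
$$0=\int w\,d\nu_T=\|w\|_H^2+\int w\,\mathcal L\chi_T\,dt .$$
On $[0,T]$ the last integrand equals $\gamma w\ge0$. Hence $\|w\|_H^2\le C\|w\|_H$, and $\|w\|_H$ is bounded uniformly in $T$. On some unit subinterval of $[0,T]$ the $H^p$-norm of $u$ is then $O(T^{-1/2})$. By Lemmas 2.1 and 2.2 there is a length $T_1$ for which $Z=[\ell,T_1-\ell]$ with $0\le\ell<T_1/2$.

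Let $\nu^-$ be the restriction of $\nu_{T_1}$ to $[0,\ell]$. Define $v^-=v_{T_1}$ on $(-\infty,\ell]$ and $v^-=1$ on $[\ell,\infty)$, so that $\mathcal Lv^-=\nu^-+\gamma1_{(\ell,\infty)}dt$. For any $T\ge2\ell$ the bounded function $v(t)=v^-(t)+v^-(T-t)-1$ satisfies
$$\mathcal Lv=\nu^-+\gamma1_{(\ell,T-\ell)}dt+\nu^+,\tag{3.2}$$
where $\nu^+$ is the image of $\nu^-$ under $t\mapsto T-t$. The equation $\mathcal Ly=0$ has no nonzero bounded solution, so $v$ is the convolution of $\rho$ with the measure (3.2). It satisfies (3.1), and therefore this measure is $\nu_T$.

Now let $T<2\ell$ and suppose that $Z=[a,T-a]$ is not empty. Then $a<\ell$, and we can repeat the construction starting from $v_T$ and $a$. If $a=T/2$, symmetry assigns half of a possible atom at $a$ to each side. We obtain a solution of (3.1) on $[0,T_1]$ that equals $1$ on $[a,T_1-a]$, contrary to uniqueness. Hence $Z$ is empty. This establishes the following statement.

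**Proposition 3.1.** *For every continuous AR($p$) process there are a number $\ell\ge0$ and a finite measure $\nu^-$ on $[0,\ell]$, whose support can accumulate only at $\ell$, with the following properties. For $T<2\ell$ the optimal design $\xi^\circ_T$ in the location model has finite support. For $T\ge2\ell$ it is proportional to the measure (3.2), and*
$$D^{-1}(\xi_T^\circ)=\gamma(T+2c),\qquad c=\gamma^{-1}\nu^-([0,\ell])-\ell .$$

## 4 Multi-parameter models

Assume (A1) and (A2), extend $f$ to a compactly supported $C^n$ function on $\mathbb R$, and let $T\to\infty$. Put $M_0=\int_0^1ff^\top dx$, and denote the right-hand side of (1.2) without its remainder by $J_T$.

### 4.1 The optimal covariance matrix

For $\chi=\chi_T$ or $\chi=v_T$ define
$$J_\chi=B(\mathcal L(\chi F)),\qquad\eta_\chi=J_\chi^{-1}\mathcal L(\chi F),\qquad P=\int(\chi-1)FF^\top d\xi .$$
Since $\rho*\eta_\chi=J_\chi^{-1}\chi F$, expanding $B(\eta_\xi-\eta_\chi)$ gives
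$$D(\xi)=J_\chi^{-1}+B(\eta_\xi-\eta_\chi)+M^{-1}PJ_\chi^{-1}+J_\chi^{-1}PM^{-1}.\tag{4.1}$$

Write $\mathcal L(\chi F)=F\mathcal L\chi+R\,dt$. The operator $\mathcal L$ contains only even derivatives, so $R=O(T^{-2})$ on $(\ell,T-\ell)$. Elsewhere $R$ is $O(T^{-1})$ times a function decaying exponentially with the distance from $\{0,T\}$. Its $L^1$- and $L^2$-norms are therefore $O(T^{-1})$. Together with (3.1) and (3.2) this yields
$$J_{\chi_T}=\gamma TM_0+O(1),\qquad J_{v_T}=\int FF^\top d\nu_T+O(T^{-1})=J_T+O(T^{-1}).$$

Consider first the design $\xi_T^\circ$ in model (1.1). For it $\eta_\xi=(\int FF^\top d\nu_T)^{-1}F\nu_T$, and so $\|\eta_\xi-\eta_{v_T}\|=O(T^{-2})$. Also $P=0$ for $\chi=v_T$. Thus
$$D(\xi_T^\circ)=J_{v_T}^{-1}+O(T^{-4}).\tag{4.2}$$
By (A2) there is $c_0>0$ such that
$$\Phi(A+A')\ge\Phi(A)+c_0\min(1,\operatorname{tr}A')\tag{4.3}$$
for all $A$ near $(\gamma M_0)^{-1}$ and all nonnegative definite $A'$.

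Now let $\xi$ be any design with $\Phi(D(\xi))\le\Phi(D(\xi_T^\circ))$. Take $\chi=\chi_T$, for which $P=0$. Applying (4.3) to $TD(\xi)$ and using (4.1) and (4.2), we get $\|\eta_\xi-\eta_{\chi_T}\|=O(T^{-1})$. Since $M$ is bounded,
$$\Big|\int\psi F\,d\xi-M\int\psi\,d\eta_{\chi_T}\Big|\le CT^{-1}\|\psi\|_H .\tag{4.4}$$
The measure $T\eta_{\chi_T}$ is supported in $[-1,T+1]$ and has a bounded density, which equals $M_0^{-1}F+O(T^{-1})$ on $[0,T]$. Use (4.4) with the components of $F/|F|^2$, multiplied by a bump function of fixed width. This gives
$$\sup_t\xi([t,t+1])=O(T^{-1}).\tag{4.5}$$

Next use test functions $\psi(t/T)$, whose norms are $O(T^{1/2})$. Every weak limit $\xi_\infty$ of the designs rescaled to $[0,1]$ satisfies
$$f\,d\xi_\infty=M_\infty M_0^{-1}f\,dx,\qquad M_\infty=\int ff^\top d\xi_\infty .$$
As $f$ does not vanish, $\xi_\infty$ has a continuous density whose values are eigenvalues of $M_\infty M_0^{-1}$. This density must be constant, and hence equal to $1$. Consequently $M(\xi)\to M_0$ uniformly over the designs considered. For large $T$ a minimizing sequence therefore cannot approach a singular $M$, and an optimal design exists by weak compactness.

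Let $\xi$ be optimal and take $\chi=v_T$ in (4.1). The matrix $P$ is nonnegative definite by (3.1). It is $O(T^{-1})$ by (4.5), because $v_T=1$ on $[\ell,T-\ell]$. The last two terms of (4.1) thus add up to $2(\gamma T)^{-1}M_0^{-1}PM_0^{-1}+o(T^{-2})$, whose main part is nonnegative definite. A second comparison with $\xi_T^\circ$ through (4.2) and (4.3) gives
$$D(\xi)=J_{v_T}^{-1}+o(T^{-2}),\qquad T\|\eta_\xi-\eta_{v_T}\|\to0.\tag{4.6}$$
Inverting the first relation proves (1.2).

### 4.2 The form of the optimal designs

Put $g=T\rho*\eta_\xi$, $h=\nabla\Phi(D)M^{-1}F$ and $\omega=h^\top M^{-1}F$. Then (2.2) reads $u=h^\top(g-TDF)$. On $[0,T]$ the function $\omega$ lies between two positive constants that do not depend on $T$. By (4.5), $g$ and its first $n-1$ derivatives are uniformly bounded. The derivatives of $h$ and $F$ are $O(T^{-1})$, and $\gamma TD\to M_0^{-1}$. The Leibniz rule gives
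$$\mathcal Lu=T\omega\,\xi-G\,dt,\qquad G=\omega+o(1)\ \text{ uniformly on }[0,T].$$
Hence $u$ solves (2.3) with $\nu=T\omega\xi$. The function $G$ has one-sided limits everywhere, since its only discontinuous ingredient is $g^{(n-1)}$, which has bounded variation.

By (4.6) we have $\|g-TJ_{v_T}^{-1}v_TF\|_H\to0$. Therefore
$$u-\gamma^{-1}\omega\,(v_T-1)\to0$$
in the $H^p$-norm, uniformly over unit subintervals of $[0,T]$. For fixed $\epsilon>0$ and large $T$, Lemma 2.2 shows that $Z$ meets both $[\ell,\ell+\epsilon]$ and its mirror image. If $\ell>0$, there is also a point in $(\ell-\epsilon,\ell)$ where $v^->1$, and $u$ is positive there and at its mirror image for large $T$. With Lemma 2.1 we arrive at the next result.

**Proposition 4.1.** *Assume (A1), (A2) and continuous AR($p$) errors. For all sufficiently large $T$ an optimal design exists. The following statements hold as $T\to\infty$, uniformly over the optimal designs $\xi$.*

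*(a) The expansion (1.2) holds with the constant $c$ of Proposition 3.1. It also holds for the design $\xi_T^\circ$, which does not depend on $f$ or $\Phi$.*

*(b) There are points $a=\ell+o(1)$ and $b=T-\ell+o(1)$ such that $\xi$ has a density $(1+o(1))/T$ on $(a,b)$. The rest of $\xi$ is atomic, and its atoms can accumulate only at $a$ and $b$.*

## 5 Autoregressive errors of order three and higher

In Sections 5.1–5.3 we assume $p\ge3$.

### 5.1 Sign changes

Let $S(y_0,\dots,y_k)$ be the number of sign changes in a sequence after its zeros are deleted. Suppose that $y_j=(\partial+\beta_j)y_{j-1}$ on an interval, with real $\beta_j$, and that $y_k$ has a strict constant sign. Then $S(t)=S(y_0(t),\dots,y_k(t))$ obeys the Budan–Fourier rule
$$S(t+)=S(t)\le S(t-)-\mu,\tag{5.1}$$
where $\mu\ge0$ is the multiplicity of $t$ as a zero of $y_0$. Indeed, each $y_j$ has finitely many zeros by Rolle's theorem. Near such a zero, $y_j$ has the sign of $y_{j+1}$ on the right and the opposite sign on the left. The one-sided parts of (5.1) also hold at the ends of the interval.

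If all $\lambda_j$ are real, take $\beta_j=\lambda_j$ and $\beta_{p+j}=-\lambda_j$ for $j\le p$. For $\alpha(z)=z^p$ take all $\beta_j=0$. For a solution $u$ of (2.3) put $y_0=u$. Away from the support of $\nu$ we then have $y_n=\sigma G$. Define
$$V_u(t)=S(y_0(t),\dots,y_{n-1}(t),\sigma).$$
At an isolated interior zero of $u$ we have $\mu\ge2$. Only $y_{n-1}$ can jump there, and changing one entry adds at most two sign changes. This proves the first counting lemma.

**Lemma 5.1.** *On an open interval where the zeros of $u$ are isolated, $V_u$ is nonincreasing. If it is constant, then every zero $t$ satisfies $u''(t)>0$ and $\nu(\{t\})>0$.*

### 5.2 Geometric solutions

Rescaling at an accumulation point of atoms will lead to the following problem on $(0,\infty)$ for a nonnegative measure $N$:
$$U(x)=\frac{\sigma}{(n-1)!}\int_{(0,x)}(x-y)^{n-1}\big(dy-N(dy)\big),\qquad U\ge0,\qquad U=0\text{ on }\operatorname{supp}N.\tag{5.2}$$
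This is (2.3) with $\alpha(z)=z^p$, $G=1$ and zero initial values. For $N=A\sum_{k\in\mathbb Z}e^{kL}\delta_{e^{kL}}$ with $A,L>0$, the first formula in (5.2) gives
$$U(e^{L\tau})=\frac{\sigma e^{nL\tau}}{n!}\big(1-nAH_L(\tau)\big),\qquad H_L(\tau)=\sum_{k\in\mathbb Z}e^{L(k-\tau)}\big(1-e^{L(k-\tau)}\big)_+^{n-1}.\tag{5.3}$$
The function $H_L$ is positive and has period one. The equation $H_L'(0)=0$ is (1.3) with $q=e^{-L}$.

For any $A$, the count $V_U=S(U,\dots,U^{(n-1)},\sigma)$ is periodic in $\tau$. The single jump of $U^{(n-1)}$ in a period adds at most two to it. By (5.1), $U$ has at most two zeros per period, counted with multiplicity. Since $A$ is arbitrary, $H_L$ takes each value at most twice per period in this sense. It therefore has exactly two critical points per period, and both are nondegenerate.

The operator $\prod_{j=1}^n(\partial+jL)$ maps $H_L$ to a positive multiple of $\sum_k\delta_k$. Up to an additive constant and a positive factor, $H_L$ thus equals
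$$\hat H_L(\tau)=\sum_{k\ne0}\frac{e^{2\pi ik\tau}}{\prod_{j=1}^n(2\pi ik+jL)}.$$
This formula extends to $L=0$, where it gives $-B_n(\tau)/n!$ on $[0,1]$, with $B_n$ the Bernoulli polynomial. We can therefore choose a maximum point $\kappa(L)$ and a minimum point $\tilde\kappa(L)$ of $\sigma\hat H_L$, continuously in $L\ge0$, such that
$$\kappa(0)=\tfrac12,\qquad\tilde\kappa(0)=1,\qquad\kappa<\tilde\kappa<\kappa+1 .$$

Both points move strictly to the left as $L$ increases. To see this, put $Y=\sigma\hat H_L'$ and let $Y_j$ be the periodic solution of $(\partial+jL)Y_j=Y$. Then $\partial Y/\partial L=-\sum_jjY_j$. The function $e^{jL\tau}Y_j$ increases on $[\tilde\kappa-1,\kappa]$ and decreases on $[\kappa,\tilde\kappa]$. Since $Y_j$ is nonzero and has mean zero, it follows that $Y_j(\kappa)>0$. Hence
$$\kappa'(L)=\sum_jjY_j(\kappa)\big/Y'(\kappa)<0 .$$
At $\tilde\kappa$ both signs are reversed, so $\tilde\kappa'(L)<0$ as well. In particular, neither point is an integer as long as $L>0$ and $\kappa(L)>0$.

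Let $U^L$ be the function (5.3) with $A$ chosen so that it vanishes at $\tau=\kappa(L)$. This is the only choice for which $U$ is nonnegative and has a zero. The loss of two sign changes at this zero must be balanced exactly at the jump. Therefore
$$V_{U^L}(e^{L\tau})=V_0+2\lfloor\tau\rfloor-2\lfloor\tau-\kappa(L)\rfloor$$
with an integer $V_0$. Evaluation at a noninteger $\tau$ where no derivative vanishes shows that $V_0$ is locally constant in $L$, and hence constant.

As $L\to0$, the function $U^L$ and its first $n-1$ derivatives at $e^{L\tau}$, each multiplied by a suitable positive factor, converge for $0<\tau<1$ to those of $\sigma(B_n(\tau)-B_n(1/2))$. This polynomial is symmetric about $1/2$. For all but finitely many $\tau\in(0,1/2)$, its counts at $\tau$ and $1-\tau$ therefore add up to $n$. Thus $2V_0+2=n$, and we have the following lemma.

**Lemma 5.2.** *The function $\kappa$ is strictly decreasing. If (5.3) solves (5.2), then $\kappa(L)$ is a nonpositive integer, $e^{-L}$ is a root of (1.3), and*
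$$V_U\equiv p-1+2\kappa(L).$$
*If $\kappa(L)=0$, then $e^{-L}$ is the largest root of (1.3) in $(0,1)$.*

### 5.3 Convergence to a geometric solution

Let $u$ solve (2.3) on $[0,\delta]$, where the $\lambda_j$ may be complex. Suppose that $G(0+)$ exists and that the positive zeros of $u$ form a sequence $x_1>x_2>\dots\to0$. For any function $v$ write $v_r(x)=r^{-n}v(rx)$.

**Step 1: limits under rescaling.** The zeros accumulate at $0$, so $u^{(j)}(0+)=0$ for $j\le n-1$. We may move the lower order terms of $\mathcal L$ into $G$ and normalize so that $G(0+)=1$. Taylor's formula and $u(x_k)=u'(x_k)=0$ give
$$\int_{(0,x_k)}(x_k-y)^j\,\nu(dy)=(1+o(1))\frac{x_k^{j+1}}{j+1},\qquad j=n-2,\ n-1 .$$
The quotient of the two integrals shows that $x_k-x_{k+1}\le(1-1/n+o(1))x_k$. Thus $x_k/x_{k+1}\le2n$ for large $k$. The same formulas give $\nu((0,x_k/2])\le Cx_k$, and therefore $\nu((0,x])\le Cx$ for all small $x$.

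It follows that the family $u_r$, $r\to0$, is precompact in $C^{n-2}_{\rm loc}[0,\infty)$. Let $\Omega$ be its set of limits. This set is invariant under $U\mapsto U_s$. Each $U\in\Omega$ solves (5.2), where $N$ is the vague limit of the rescaled measures. The derivatives of order $n-1$ also converge at points where $U>0$.

If $U\in\Omega$ had a non-isolated positive zero, it would vanish on an interval by Lemma 2.1. By Lemma 2.2, so would $u$, which is excluded. Every interval $[x,2nx]$ contains a zero of $U$. The positive zeros of $U$ thus form an increasing sequence $(z_i)_{i\in\mathbb Z}$. We call the numbers $z_{i+1}/z_i$ the *ratios* of $U$.

**Step 2: monotone counts are constant on $\Omega$.** We use one argument in two settings. In the first, $e(v)=(v(1),\dots,v^{(n-1)}(1))$. In the second, $s>1$ is fixed and $e(v)$ is the same vector for $v-v_s$. Let $\Delta(v)$ be the minimum of $v(1)$, of the absolute values of the entries of $e(v)$ and, in the second setting, of $v_s(1)$. Call $v$ *regular* if $\Delta(v)>0$, and call $x$ a *regular point* of $U$ if $U_x$ is regular.

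Let $\Gamma(v)$ be an integer determined by the signs of $e(v)$. If $u_r\to U$ along a sequence, then $\Delta(u_r)\to\Delta(U)$. If in addition $U$ is regular, then $\Gamma(u_r)=\Gamma(U)$ eventually. We claim the following.

> If every $U\in\Omega$ has a regular point, and $\Gamma(U_x)$ is nonincreasing over the regular points $x$, then $\Gamma$ has the same value at all regular elements of $\Omega$.

By precompactness, there are $\epsilon>0$ and $K>1$ such that the set $\mathcal R=\{r:\Delta(u_r)\ge\epsilon\}$ meets $[r/K,rK]$ for all small $r$. Otherwise some limit would have no regular point. We are free to decrease $\epsilon$.

For sufficiently small $r'<r$ in $\mathcal R$ with $r/r'\le K^3$ we have $\Gamma(u_{r'})\ge\Gamma(u_r)$, since otherwise a limit would violate the assumed monotonicity. Any two small elements of $\mathcal R$ are joined by a monotone chain of such steps. So $\Gamma(u_r)$ is monotone on $\mathcal R$ near $0$, and hence eventually constant. Any two regular elements of $\Omega$ are limits along $\mathcal R$ once $\epsilon$ is small enough. This proves the claim.

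In the first setting take $\Gamma(U)=V_U(1)$. All points outside a discrete subset of $(0,\infty)$ are regular, and Lemma 5.1 gives the monotonicity. Hence there is an integer $V_*$ with
$$V_U\equiv V_*\quad\text{for all }U\in\Omega .$$
By Lemma 5.1, $U''(z_i)>0$ and $N(\{z_i\})>0$ for every $i$. When $u_r\to U$, each $z_i$ is therefore approached by exactly one zero of $u_r$: at least one because its mass is positive, and at most one by strict convexity. The masses converge as well. Consequently, the ratios of all $U\in\Omega$ form precisely the compact set $\Sigma$ of limit points of $x_k/x_{k+1}$.

**Step 3: comparison with a rescaled copy.** Fix $U\in\Omega$ and $s>1$. Let $N_s$ be the measure belonging to $U_s$, and put $d=U-U_s$. Call the zeros of $U$ and of $U_s$ *knots*. Between consecutive knots $d$ is a polynomial of degree at most $n-1$. Let $x_*\in[0,\infty]$ be the supremum of all $x$ with $d=0$ on $[0,x]$.

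If $d$ and its first $p-1$ derivatives vanish at $x$, then
$$\int_0^x(d^{(p)})^2=-\int_{(0,x)}U_s\,dN-\int_{(0,x)}U\,dN_s\le0,$$
so $x\le x_*$. On $(x_*,\infty)$ all zeros of $d$ thus have multiplicity less than $p$. On this interval put $S_d=S(d,\dots,d^{(n-1)})$, and let $W$ be the least integer with $W\ge S_d$ and $(-1)^W=\sigma$. Wherever $d\ne0$ we have
$$W=S(d,\dots,d^{(n-1)},\sigma d).$$

The function $W$ is nonincreasing, as the following three cases show.

1. Away from the knots, (5.1) applies to $S_d$.
2. At a zero of exactly one of $U$ and $U_s$ we have $d\ne0$, and the jump $\sigma(N_s-N)(\{x\})$ of $d^{(n-1)}$ has the sign of $\sigma d$. A jump towards the sign of the next entry cannot add a sign change.
3. At a common zero, $d$ has a zero of multiplicity $\mu\ge2$. The jump affects only the last entry in $S_d$, so $S_d$ falls by at least $\mu-1\ge1$.

We now prove the implication
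$$\begin{gathered}\text{if }s=z_{i+1}/z_i\text{ is the largest or smallest ratio of }U\text{ and }W\text{ is constant,}\\ \text{then }U=U_s\text{ on }[0,z_i].\end{gathered}\tag{5.4}$$
Suppose that $x_*<z_i$. The point $z_i$ is a common zero. Let $x'<z_i<x''$ be the neighbouring knots, so that $x_*\le x'$. The zeros of $U_s$ are the points $z_{j+1}/s$. Since $s$ is extremal, either $z_{j+1}/s\le z_j$ for all $j$, or the reverse inequality holds for all $j$. Hence $U$ vanishes at one of $x',x''$ and $U_s$ at the other, which gives $d(x')d(x'')\le0$.

If $x'=x_*$, then $d$ is a nonzero multiple of $(x-x')^{n-1}$ on $[x',z_i]$, contradicting $d(z_i)=0$. Let $x'>x_*$. If $d(x')d(x'')<0$, the zeros of $d$ in $(x',x'')$ have total multiplicity at least three, and $S_d$ falls by at least two. If the product is zero, two consecutive knots are common zeros, and again $S_d$ falls by at least two. In both cases $W$ falls. This proves (5.4).

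The conclusion of (5.4) says that $N$ is geometric with ratio $s$ on $(0,z_i)$. By Lemma 5.2 it implies
$$V_*=p-1+2\kappa(\log s).\tag{5.5}$$
At most one number $s$ satisfies (5.5).

**Step 4: the count $W$ is always constant.** Suppose first that $U=U_t$ for some $t>1$. Then the ratios of $U$ form a periodic sequence; let $s$ be the largest. Either $d\equiv0$, or $x_*=0$ and $W$ is both monotone and periodic in $\log x$, hence constant. By (5.4) and periodicity, $U=U_s$ and all ratios equal $s$. So $t$ is a power of the solution of (5.5). The set $\mathcal P$ of all such periods $t$ of elements of $\Omega$ is therefore countable.

If $s\notin\mathcal P$, then $d\not\equiv0$ for every $U\in\Omega$. Since $d$ has zero initial values, one of its polynomial pieces has exact degree $n-1$, and this piece contains regular points. The claim of Step 2, in the second setting, shows that $W$ has the same value at all regular points. This remains true for $s\in\mathcal P$, because two given regular points stay regular and keep their counts under a small change of $s$.

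It remains to pass from regular points to all of $(x_*,\infty)$. If $0<x_*<\infty$, then $d$ is a multiple of $(x-x_*)^{n-1}$ just to the right of $x_*$. Thus $W$ starts at its least possible value and is constant.

If $x_*=0$, the regular points accumulate at $0$, for otherwise $d^{(n-1)}$, and hence $d$, would vanish near $0$. They also accumulate at infinity. Otherwise $N=N_s$ on a half-line, where $d$ would be a single polynomial vanishing at infinitely many $z_j$, and this contradicts $x_*=0$. By monotonicity, $W$ is constant in this case too.

We may now apply (5.4) with $s=\max\Sigma$ and with $s=\min\Sigma$. Both numbers satisfy (5.5), so $\Sigma$ consists of a single point $s$. Applying (5.4) for every $i$ gives $U=U_s$ for all $U\in\Omega$. By Step 2 the quotients of consecutive masses of $\nu$ converge as well.

Finally, for real $\lambda_j$ the rescaled functions $r^{j-n}y_j(rx)$ converge to $U^{(j)}(x)$ at regular points when $u_r\to U$. Hence $V_u(0+)=V_*$. The four steps yield the following result.

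**Proposition 5.1.** *Let $p\ge3$, and let $u$ solve (2.3) on $[0,\delta]$. Assume that $G(0+)$ exists and that the positive zeros of $u$ form a sequence $x_k\downarrow0$. Then $\nu(\{x_k\})>0$ for large $k$, and*
$$\lim_{k\to\infty}\frac{x_{k+1}}{x_k}=\lim_{k\to\infty}\frac{\nu(\{x_{k+1}\})}{\nu(\{x_k\})}=e^{-L},$$
*where $L>0$ and $\kappa(L)$ is a nonpositive integer. If the $\lambda_j$ are real, then $V_u(0+)=p-1+2\kappa(L)$.*

### 5.4 General statement

We return to the function $u$ of Section 3 with $T>2\ell$, or to that of Section 4 with $T$ large. In both cases $Z=[a,b]$. If $p\le2$, the first $p-1$ derivatives of $u$ vanish at every interior zero. Lemma 2.1 then excludes zeros in $(0,a)\cup(b,T)$.

Let $p\ge3$ and let all $\lambda_j$ be real. For any measure $\eta$ on $[0,T]$, (2.1) shows that $\alpha(\partial)(\rho*\eta)$ vanishes on $(T,\infty)$. By continuity, this function and its first $p-2$ derivatives vanish at $T$. For $p\le j\le n-2$ we obtain
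$$y_j(T)=-\beta_1\cdots\beta_j\qquad\text{or}\qquad y_j(T)=-\gamma^{-1}\omega(T)\,\beta_1\cdots\beta_j+o(1)$$
in the settings of Sections 3 and 4, respectively. These $p-1$ numbers alternate in sign, and the first is negative.

In particular $T\notin Z$, so $b<T$ and $u>0$ just to the left of $T$. There $V_u\ge p-1$, and Lemma 5.1 gives
$$V_u\ge p-1\ge2\quad\text{on }(b,T).\tag{5.6}$$
At $b$ we have $y_0=\dots=y_{n-2}=0$. If $u$ were positive on some interval $(b,b+\delta)$, then (5.1) would give $V_u(b+)=S(y_{n-1}(b+),\sigma)\le1$, contrary to (5.6).

So the zeros in $(b,T)$ accumulate at $b$, and Proposition 5.1 applies. By (5.6) the nonpositive integer $\kappa(L)$ is zero. Lemma 5.2 shows that (1.3) has a largest root $q_p$ in $(0,1)$ and that $e^{-L}=q_p$. The measures $\nu$ and $\xi$ differ by a positive continuous factor, and the left end is treated by reflection. In the location model the case $T=2\ell$ has the same layers by (3.2). We have obtained the main result.

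**Theorem 5.1.** *Let the errors form a continuous AR($p$) process. Consider either the location model with $T\ge2\ell$, or model (1.1) under (A1) and (A2) with $T$ sufficiently large. Then an optimal design exists. Every optimal design $\xi$ has a positive density on an interval $(a,b)$ and is atomic elsewhere, as described in Propositions 3.1 and 4.1. (In the location model $a=\ell$ and $b=T-\ell$, so the interval is empty for $T=2\ell$.)*

*(a) If $p\le2$, all atoms of $\xi$ belong to $\{0,a,b,T\}$.*

*(b) If $p\ge3$ and $\lambda_1,\dots,\lambda_p$ are real, then $0<a\le b<T$, and the atoms in $(b,T]$ form an infinite sequence $t_k\downarrow b$ with*
$$\lim_{k\to\infty}\frac{t_{k+1}-b}{t_k-b}=\lim_{k\to\infty}\frac{\xi(\{t_{k+1}\})}{\xi(\{t_k\})}=q_p .$$
*The same holds for the atoms in $[0,a)$, which increase to $a$. The number $q_p$ is the largest root of (1.3) in $(0,1)$. It does not depend on $\lambda_1,\dots,\lambda_p$, $f$, $\Phi$ or $T$.*

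**Remark 5.1.** For $p\ge3$ and non-real $\lambda_j$ we have not determined whether the layers must be infinite. If a layer is infinite, Proposition 5.1 still shows that it is asymptotically geometric, with a ratio that solves (1.3).

## 6 Examples

### 6.1 Errors of order two

Let $\alpha(z)=(z+1)^2$, so that $\rho(t)=(1+|t|)e^{-|t|}/4$ and $\gamma=1$. By Theorem 5.1(a), $\nu^-=m_0\delta_0+m_1\delta_\ell$. The identity $v^-=1$ on $(\ell,\infty)$ gives $m_0e^{-\ell}+m_1=1$ and $m_0\ell e^{-\ell}=1$. Hence
$$m_0=e^\ell/\ell,\qquad m_1=1-1/\ell,\qquad\ell\ge1 .$$
The remaining condition $v^-(0)=1$ becomes
$$(1+\ell)e^{-\ell}+\frac{\sinh\ell}{\ell}=2 .$$
Its left-hand side increases on $[1,\infty)$, and we find $\ell\approx1.572$, $m_0\approx3.064$, $m_1\approx0.364$ and $c\approx1.856$.

In the location model with $T\ge2\ell$, the optimal variance of the LSE is thus $1/(T+2c)$ with $2c\approx3.71$. In the present normalization the continuous BLUE has variance $1/(T+4)$ [see Dette et al. (2016b)]. For $T=4$, the efficiency of the LSE relative to the BLUE is $0.96$ under the optimal design and $0.78$ under the uniform design.

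### 6.2 Errors of order three

For $p=3$ and $z=q+1/q$, summing the geometric series turns the left-hand side of (1.3) into
$$\frac{1+q}{1-q}\cdot\frac{(z-2)^3(z^2-2z-5)}{z(z+2)(z^2-1)(z^2+z-1)} .$$
Hence $q_3+1/q_3=1+\sqrt6$ and $q_3\approx0.3195$. For example, in polynomial regression of any fixed degree with Matérn $5/2$ errors on a sufficiently long interval, every $D$-optimal design has two infinite sequences of atoms with this limiting ratio.

In the location model with these errors, the support is finite for $T<2\ell$, but its size tends to infinity as $T\uparrow2\ell$. Indeed, uniqueness implies that $\xi_T^\circ$ converges weakly to $\xi^\circ_{2\ell}$, whose support is infinite. So even among finitely supported optimal designs for one parameter and one covariance kernel, the number of support points is unbounded.
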